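# An exact linear formulation of near-quadratic size for constant-capacity lot sizing with piecewise linear concave ordering costs and linear holding and backlogging costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic lot-sizing with constant capacity and backlogging has an exact linear formulation of size $O(T^3)$ (Van Vyve, 2006). We give one of size $O(T^2\log^3T)$ for the same model, which has fixed-plus-linear ordering costs and linear holding and backlogging costs. For piecewise linear concave ordering costs with $m$ segments per period on average, the size is $O(T^2\log^2T\,(m+\log T))$, and $\Omega(mT^2)$ inequalities are necessary in the worst case. The upper bound also allows inventory bounds and convex piecewise linear inventory costs with a bounded number of breakpoints per period.

**Keywords:** Economic lot-sizing; Constant capacity; Backlogging; Concave ordering costs; Extended formulation

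## 1. Introduction

In the economic lot-sizing problem with constant capacity (ELS-CC), the demands of $T$ periods are met by ordering at most $C$ units per period. Florian and Klein [3] solve it in $O(T^4)$ time for concave ordering, holding and backlogging costs. Van Hoesel and Wagelmans [10] need $O(T^3)$ time when holding costs are linear and backlogging is excluded. Ou [6] needs $O(mT^3)$ time for concave inventory costs and piecewise linear concave ordering costs with $m$ segments on average. Papadopoulos [7] recently came within an inverse Ackermann factor of $T^3$ for general concave costs.

A second line of work asks for a linear program whose projection is the convex hull of the feasible plans. Unlike an algorithm, such a formulation serves all cost vectors at once and can be placed inside a multi-item model. Without capacities or backlogging, size $O(T^2)$ suffices [5]. With constant capacity and no backlogging, Pochet and Wolsey obtain size $O(T^3)$ in general [8] and $O(T^2)$ for Wagner–Whitin costs [9]. With backlogging, Van Vyve [11] obtains size $O(T^3)$, and even his Wagner–Whitin formulation has $O(T^3)$ constraints. We know of no smaller published formulation for general costs. The cubic size is that of the natural state space: the period, the number of full loads ordered so far, and the remaining fraction of a load.

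In this paper we show that these three quantities need not be recorded together. For the ordering costs of [6], linear holding and backlogging costs, and unrestricted backlogging, we give an exact formulation of size $O(T^2\log^2T\,(m+\log T))$. We also prove a worst-case lower bound of $\Omega(mT^2)$, so the size is optimal up to logarithmic factors. The construction allows inventory bounds and convex piecewise linear inventory costs. It does not cover the nonlinear concave inventory costs of [6]. Its constants are large, and we make no claim about solution times.

Our formulation records the fraction together with the number of loads modulo an integer $q$. A second flow records the exact number of loads but not the fraction. A regeneration interval of length about $\lambda$ involves only $O(\lambda)$ possible fractions, so we can afford $q\approx(T/\lambda)\log T$. A solution may now gain by miscounting loads in multiples of $q$. We show that this forces some flow to travel far from an optimal plan, which costs at least as much as the gain.

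Regeneration intervals come from [3], and relaxing integers modulo $q$ goes back to Gomory [4]. Listing the possible fractional parts is a standard device [2]. The chains in Section 4 are a flow counterpart of Ou's range minimum queries over sorted remainders [6].

## 2. Model

There are $T\ge2$ periods with demands $d_t\ge0$, where $\sum_td_t\le TC$. In period $t$, at most one of $m_t\ge1$ suppliers may be used, and supplier $j$ charges $s_{t,j}+p_{t,j}x$ for $x$ units. This represents a piecewise linear concave ordering cost with $m_t$ segments. Put $m=\frac1T\sum_tm_t$.

Each period also has a set $B_t$ of at most $b$ inventory breakpoints, where $b\ge1$. Let $\mathcal X$ be the set of *plans* $(x,y,I,e)$ satisfying

$$
\begin{aligned}
&I_t=I_{t-1}+\textstyle\sum_jx_{t,j}-d_t,\qquad I_0=I_T=0,\\
&0\le x_{t,j}\le Cy_{t,j},\qquad \textstyle\sum_jy_{t,j}\le1,\qquad y_{t,j}\in\{0,1\},\\
&e_{t,\theta}\ge (I_t-\theta)^+\qquad(\theta\in B_t).
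\end{aligned}
$$

For $B_t=\{0\}$, the stock is $e_{t,0}$ and the backlog is $e_{t,0}-I_t$. This is ELS-CC with linear holding and backlogging costs. Further breakpoints give convex piecewise linear inventory costs.

An *exact formulation* is a linear system, possibly with additional variables, whose projection is $\operatorname{conv}\mathcal X$. Its *size* is its number of variables and constraints.

**Theorem 1.** *The set $\mathcal X$ has an exact formulation of size $O\big(bT^2\log^2T\,(m+b\log T)\big)$.*

A bound $I_t\le\theta$ or $I_t\ge\theta$ with $\theta\in B_t$ is imposed by the equation $e_{t,\theta}=0$ or $e_{t,\theta}=I_t-\theta$. These equations define faces, so Theorem 1 also covers time-varying inventory bounds and the model without backlogging.

**Theorem 2.** *For all integers $m\ge1$ and $n\ge2$, there is an instance with $T=2n$, $m_t=m$ and $B_t=\{0\}$ for which every exact formulation has at least $mn(n-1)$ inequalities.*

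## 3. Notation and properties

Until Section 6 we scale so that $C=1$. Write $D_t=\sum_{i\le t}d_i$ and $X_t=\sum_jx_{t,j}$. The cumulative order $Y$ is called the *position*. Its *level* is $k=\lfloor Y\rfloor$ and its *residue* is $r=Y-k$.

Period $t$ has two *steps*. The *ordering step* runs from *instant* $2t-2$ to instant $2t-1$ and adds $X_t$ to the position. The *inventory step* runs from $2t-1$ to $2t$, keeps the position, and incurs the inventory cost.

The *anchors* are the pairs $(0,0)$, $(T,D_T)$ and $(t,D_t+\theta)$ with $0<t<T$, $\theta\in B_t$ and $0\le D_t+\theta\le T$. A plan visits anchor $(t,Y)$ if its position at instant $2t$ is $Y$. Consecutive visits bound a *regeneration interval*. A plan is *basic* if $e$ is minimal and each regeneration interval has at most one order with $0<X_t<1$. The first lemma is the classical property from [3].

**Lemma 1.** *The set $\operatorname{conv}\mathcal X$ is the convex hull of finitely many basic plans plus the cone of increases in $e$.*

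**Proof.** Fix $y$, and confine each $I_t$ to one of the closed intervals into which $B_t$ divides the line. The minimal $e$ is affine on the resulting polytope. If two fractional orders have no visited anchor between them, a small amount can be shifted between them in either direction. Hence all vertices are basic. □

In each regeneration interval of a basic plan, call the fractional ordering step the *jump*. If there is none, choose any ordering step. The steps before and after the jump form two *legs*, each with the residue of its anchor. For example, the positions $1.4,\ 2.4,\ 2.8,\ 3.8$ give legs with residues $0.4$ and $0.8$.

The next lemma changes the total order by exactly one load without paying for a new fractional order.

**Lemma 2.** *Let $f_i$, $i\in S$, be finitely many concave functions on $[0,1]$, and let $z\in[0,1]^S$.*

(i) *If $\sum z_i\ge1$ and $f_i(1)-f_i(0)\ge p$ for all $i$, the $z_i$ can be lowered within $[0,1]$ by a total of one so that $\sum f_i(z_i)$ falls by at least $p$.*

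(ii) *If $\sum(1-z_i)\ge1$ and $f_i(1)-f_i(0)\le p$ for all $i$, they can be raised by a total of one so that the sum rises by at most $p$.*

**Proof.** For (i), subtract $f_i(0)+pz$ from $f_i(z)$. We may thus assume $p=0$ and $f_i(0)=0\le f_i(1)$. If some $z_i=1$, set it to zero. Otherwise discard the indices with $z_i=0$, take a supergradient $\gamma_i$ of $f_i$ at $z_i$, and let $\gamma_a$ be the smallest. Set $z_a$ to zero and lower the others by a total of $1-z_a$. The sum changes by at most
$$-f_a(z_a)-\gamma_a(1-z_a)\le-f_a(1)\le0.$$
Part (ii) follows by replacing $z$ with $1-z$. □

Given a modulus $q$, the *class* of level $k$ is $k\bmod q$. A *cyclic flow* over consecutive instants puts nonnegative masses on the classes. In an ordering step, a specified part of the mass of each class orders 1 and moves to the next class, while the rest orders 0. In an inventory step nothing moves. The *moments* of the flow are numbers $M_\tau$, one per instant, which increase in each step by the mass that moves.

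**Lemma 3.** *A cyclic flow with total mass $\mu>0$ and given moments has a lift, that is, a finite set of weighted paths on the integer levels such that:*

(i) *the paths rise by 0 or 1 in ordering steps only, reproduce the flow modulo $q$, and have weighted level sum $M_\tau$ at each instant $\tau$;*

(ii) *at each instant, any two paths differ by at most $q$;*

(iii) *if $F(k+q)-F(k)$ is nondecreasing in $k$, then at each instant the lift minimizes the weighted sum of $F$ among all finitely supported measures with the same class masses and moment.*

**Proof.** At the first instant, give every integer level an interval whose length is the mass of its class. Lay these intervals out in order on the real line. This defines a nondecreasing function $k(\omega)$ with $k(\omega+\mu)=k(\omega)+q$. In each ordering step, raise by one the rightmost part of every interval, of the prescribed length. Both properties persist.

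The integral of $k$ over $[\omega_0,\omega_0+\mu)$ is affine in $\omega_0$ with slope $q$. Choose $\omega_0$ so that it equals the initial moment. The paths of the points in this range satisfy (i) and (ii).

For (iii), let the lift lie in $[a,a+q]$, and subtract a linear function so that $F(a)=F(a+q)$. Then every integer in $[a,a+q]$ minimizes $F$ over its class. □

## 4. Formulation

An interval is *dyadic* if it has the form $[i2^h,(i+1)2^h]$ with integers $i,h\ge0$. Put $N=2\lceil\log_24T\rceil$. Every interval of instants splits into at most $N$ dyadic intervals.

There is one *module* for each dyadic interval $J=[t_0,t_0+\lambda]\subseteq[0,T]$. Its *window* is $[t_0-2\lambda,t_0+3\lambda]\cap[0,T]$. Its *start anchors* and *end anchors* are the anchors in the window with times at most $t_0$ and at least $t_0+\lambda$, respectively. Let $R$ be the set of their residues. Its *spans* are the dyadic intervals of instants within the window. Its modulus is
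$$q=Q\lceil NT/\lambda\rceil,$$
where $Q\ge512$ is an even absolute constant chosen in Lemma 10.

We use two ways of summarizing a distribution of levels.

*Cells.* In period $t$, cut $\{0,\dots,T\}$ into the single levels $\lfloor D_t+\theta\rfloor$, $\theta\in B_t$, and the remaining maximal runs. A *cell* is the intersection of such a part with a class. Each function $(k+r-D_t-\theta)^+$ is affine in $k$ on each cell.

*Features.* For $a=q,2q,4q,\dots$ with $a<4T$, and $i=0,\dots,31$, define the periodic hat function
$$\varphi_{a,i}(k)=\Big(1-\tfrac{16}{a}\operatorname{dist}\big(k,\ \tfrac{ia}{16}+2a\mathbb Z\big)\Big)^+.$$
The vector $\varphi(k)$ lists these values, the $q$ class indicators, and $k$ itself.

A module has the following nonnegative variables.

**Anchor masses.** Each start anchor emits a mass and each end anchor absorbs a mass.

**Pieces.** For each span and each $r\in R$, there is a *piece*: a cyclic flow over the span, with some total mass $\mu$ and moments $M_\tau\le T\mu$. At each inventory step, the piece has a measure $\nu$ supported on the smallest and largest levels of the cells. At each of its two ends, it has a nonnegative vector $\xi$ in the linear hull of $\varphi(0),\dots,\varphi(T)$. Both $\nu$ and $\xi$ must have the class masses and moment that the piece has there.

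**Jumps.** In each ordering step of the window, mass in class $c$ with residue $r$ may use any supplier to jump in one of two ways:

- to $(c,r')$ with $r'\ge r$, with *carry* 0;
- to $(c+1,r')$ with $r'\le r$, with carry 1.

The quantity ordered is $r'-r$ plus the carry. A jump of quantity zero may also use no supplier. For each class, supplier and carry, the jumps are represented by one directed chain through the sorted set $R$, with an entry and an exit at every node. The total quantity is linear in the entry and exit flows.

Mass is conserved at every triple (instant, class, residue) among the anchors, pieces and jumps of the module.

**Routes.** A *route* is a path on the levels $0,\dots,T$ that rises by 0 or 1 in ordering steps only. It begins at the instant and level of a start anchor and crosses at most $N$ successive spans. It then makes one jump, which is a single ordering step whose rise is its carry. Finally it crosses at most $N$ further spans and stops at the instant and level of an end anchor.

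Routes are the paths of an acyclic network. Its nodes record the instant, the level, the current span, the number of spans used, and whether the jump has occurred. The module has a flow in this network with the same anchor masses as above.

**Matching constraints.** For each span, the following quantities, summed over $r\in R$, must equal their counterparts for the routes crossing that span:

- (M1) the mass of each class ordering 0 and ordering 1, at each ordering step;
- (M2) the mass and moment of $\nu$ in each cell, at each inventory step;
- (M3) the vector $\xi$ at each end, whose counterpart is the weighted sum of $\varphi(k)$.

In addition:

- (M4) for each period, class and carry, the jumps and the route jumps have equal mass.

**Linking constraints.** Over all modules, anchor $(0,0)$ emits mass one, anchor $(T,D_T)$ absorbs mass one, and every other anchor emits what it absorbs.

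In each period, the total piece mass ordering 1 is divided among the suppliers. So is the mass ordering 0, which may also use no supplier. Then $y_{t,j}$ and $x_{t,j}$ are the total mass and quantity of supplier $j$ in pieces and jumps. The variables $I_t$ satisfy the balance equations of $\mathcal X$ and
$$I_t=\sum\nu(k)\,(k+r-D_t),\qquad e_{t,\theta}\ge\sum\nu(k)\,(k+r-D_t-\theta)^+.\tag{1}$$
The sums run over all levels and all pieces containing the inventory step of period $t$.

**Lemma 4.** *This formulation has the size stated in Theorem 1, and its projection contains $\operatorname{conv}\mathcal X$.*

**Proof.** In one module, $|R|=O(b\lambda)$, the spans have total length $O(\lambda\log T)$, and each period has $O(bq)$ cells. Since $\lambda q=O(T\log T)$, the pieces have size $O(b^2\lambda T\log^2T)$. The routes have size $O(\lambda T\log^2T)$, and the jumps of period $t$ have size $O(m_tbT\log T)$. For each of the $O(\log T)$ values of $\lambda$, there are at most $T/\lambda$ modules and each period lies in $O(1)$ windows. Summing gives the size.

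Now take a basic plan. Assign each regeneration interval to a longest dyadic interval $J$ that it contains. It lies in the window of $J$, since three consecutive dyadic intervals of length $\lambda$ contain one of length $2\lambda$. Split its legs into spans, and send one unit along the corresponding pieces, jump and route. Take $\xi=\varphi(k)$, and let $\nu$ express $k$ as a convex combination of the extreme levels of its cell. All constraints hold, and Lemma 1 completes the proof. □

## 5. Exactness

Fix a linear objective that is bounded below on $\mathcal X$, with minimum OPT. Its coefficients on $e$ are nonnegative. Optimizing over the suppliers and $e$ gives ordering costs $P_t(X)$, concave on $[0,1]$, and convex inventory costs $H_t(Y)$ with kinks only at $D_t+\theta$, $\theta\in B_t$.

Fix also a feasible solution of the formulation. Let $\operatorname{cost}(J)$ be the weighted sum of $P_t$ over the orders in the pieces and jumps of module $J$, plus the sum of all its terms $\nu(k)H_t(k+r)$. The objective value is at least $\sum_J\operatorname{cost}(J)$. By Lemma 4, it suffices to prove
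$$\sum_J\operatorname{cost}(J)\ge\mathrm{OPT}.\tag{2}$$
All constants hidden in $O(\cdot)$ below are absolute.

### 5.1. A reference plan and its prices

Interpolate $P_t$ and $H_t$ linearly between integers, and replace the final position by $\lceil D_T\rceil$. This convex-cost flow problem has an integral optimum, with orders $X_t^*\in\{0,1\}$ and positions $K_t$. By duality, there are multipliers $\kappa_t$ such that $X_t^*$ minimizes $P_t(X)-\kappa_tX$ over $\{0,1\}$ and $K_t$ minimizes $H_t(k)+(\kappa_t-\kappa_{t+1})k$ over the integers. For $t=T$, this is arranged by the choice of $\kappa_{T+1}$.

Add these linear terms to the costs, and subtract constants so that $P_t(X_t^*)=H_t(K_t)=0$. Both sides of (2) change by the same amount, because of (1) and because mass one crosses every step.

Let $K$ be the reference position at the instant under discussion. We write $u=Y-K$ for the *deviation* of a position and $v=k-K$ for that of a level. Call period $t$ *up* if $X^*_t=0$ and *down* otherwise. An order moves $u$ in that direction by $z_t=|X_t-X_t^*|$. Its cost $g_t(z_t)$ is concave, with
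$$g_t(0)=0\le g_t(1)=:c_t.$$
The inventory cost $h_t(u)=H_t(K_t+u)$ is convex, nondecreasing for $u\ge1$, and nonincreasing for $u\le-1$.

For the analysis only, add six up and six down periods at each end of the horizon. Give them $h_t=0$ and a constant cost for $z_t>0$ so large that OPT is unchanged. The initial and final deviations lie in $(-1,1)$.

Let $\eta_t^+$ and $-\eta_t^-$ be the largest and smallest slopes of $h_t$ on $(-4,4)$. Then $\eta_t^\pm\ge0$, and both vanish if $h_t$ has no kink there. Define the cost of carrying one load from period $i$ to period $t$ by
$$\ell(i,t)=\sum_{i\le s<t}\eta_s^+\quad(i\le t),\qquad \ell(i,t)=\sum_{t\le s<i}\eta_s^-\quad(i>t).$$
Let $\alpha_t$ be the sixth smallest value of $c_i+\ell(i,t)$ over the up periods $i$. Let $\beta_t$ be the sixth smallest value of $c_i+\ell(t,i)$ over the down periods $i$. Then $\alpha_t,\beta_t\ge0$ and
$$-\eta_t^-\le\alpha_{t+1}-\alpha_t\le\eta_t^+,\qquad-\eta_t^-\le\beta_t-\beta_{t+1}\le\eta_t^+.\tag{3}$$

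We say that instants $2t-2$ and $2t-1$ *belong* to period $t$. At these instants, a *trading plan* may also buy whole loads at cost $\alpha_t$ each and discard whole loads at cost $\beta_t$ each.

There are two symmetries: negating $u$, and reversing time. Each exchanges up with down, buying with discarding, and $\alpha$ with $\beta$.

**Lemma 5.** *Every trading plan costs at least OPT.*

**Proof.** Fix a bound on the number of trades. Among the plans within this bound, minimize first the cost, then the number of trades, and then $\sum z_t$. A minimizer exists because the cost is lower semicontinuous. Let $u_t$ be its deviation in the inventory step of period $t$. We show that it makes no trade.

First, $|u_t|<3$ for all $t$. Suppose $u_t\ge3$, and let $s<t<s'$ be the nearest times with deviation below 2. The periods $s+1,\dots,t$ contain a purchase, or up periods with $\sum z_i>1$. Remove one unit by cancelling the purchase or by Lemma 2(i). Remove one unit of downward movement from $t+1,\dots,s'$ in the same way. The deviations in between do not rise and remain at least 1, so the cost does not rise. This contradicts minimality. The case $u_t\le-3$ is symmetric.

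Now suppose a load is bought in period $t$. Choose six up periods with $c_i+\ell(i,t)\le\alpha_t$. Let $W$ be the smallest interval of periods containing them and $t$. Then $\ell(i,t)\le\alpha_t$ for every $i\in W$. If a load is discarded in some $i\in W$, cancelling both trades changes the cost by at most $\ell(i,t)-\alpha_t\le0$, a contradiction.

Otherwise, the net upward movement caused by orders in $W$ is less than $6-1=5$. Hence $\sum(1-X_i)>1$, where the sum runs over the six chosen periods and the down periods in $W$. Apply Lemma 2(ii) to the functions $P_i(X)+\ell(i,t)X$ of these periods with $p=\alpha_t$, and cancel the purchase. All deviations stay in $(-4,4)$, so the terms $\ell(i,t)X$ cover the change in inventory cost. The total cost does not rise, again a contradiction. Discards are excluded by symmetry. □

### 5.2. Potentials

Let $V_\tau(Y)$ be the infimum cost of a partial trading plan from the start to position $Y$ at instant $\tau$. Let $U_\tau(Y)$ be the infimum cost from there to the end. Both may trade at instant $\tau$. The added periods make both finite for $0\le\tau\le2T$. When we omit subscripts, prices are those of the period to which the instant belongs.

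**Lemma 6.** *We always have $V(Y)-V(Y-1)\in[-\beta,\alpha]$ and $U(Y)-U(Y-1)\in[-\alpha,\beta]$. Moreover,*
$$
\begin{aligned}
V(Y)-V(Y-1)&=\alpha,&U(Y)-U(Y-1)&=\beta&&\text{if }u\ge11,\\
V(Y)-V(Y+1)&=\beta,&U(Y)-U(Y+1)&=\alpha&&\text{if }u\le-11.
\end{aligned}
$$

**Proof.** The ranges follow by making one trade. By symmetry, it remains to show that a partial plan ending in period $t$ with $u\ge11$ can end one unit lower while saving $\alpha_t$.

Consider its part after the last inventory step with deviation below 5, or after the start if there is no such step. This part rises by more than 6. Lowering any of its inventory positions by at most one saves at rate at least $\eta^+$.

If it buys a load in period $i$, cancel the purchase. This saves at least $\alpha_i+\ell(i,t)\ge\alpha_t$, by (3). Otherwise its up periods have $\sum z_i>6$, and at most five of them have $c_i+\ell(i,t)<\alpha_t$. Apply Lemma 2(i) to the functions $g_i(z)+\ell(i,t)z$ of the others. □

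Define
$$\psi=\tfrac12(V-U),\quad\Theta=V+U-\mathrm{OPT},\quad\pi=\tfrac12(\alpha-\beta),\quad\Gamma=\alpha+\beta.$$
Lemma 5 gives $\Theta\ge0$. At the initial anchor, $V\le0$ and $U\le\mathrm{OPT}$, so both hold with equality. The final anchor is symmetric. Thus $\Theta$ vanishes at these two anchors, and $\psi$ rises by OPT between them.

By Lemma 6, for positions $Y,Y'$ with the same instant and residue,
$$
\begin{aligned}
\psi(Y)-\psi(Y')&=\pi\,(v-v')+O(\Gamma),\\
\Theta(Y)-\Theta(Y')&=\Gamma\,(|v|-|v'|)+O(\Gamma),\qquad \Theta(Y)\ge\Gamma\,(|v|-12)^+.
\end{aligned}\tag{4}
$$

Write $\Delta$ for the change over one step. If the step costs $f$, then $f-\Delta V\ge0$ and $f+\Delta U\ge0$. The average of these two quantities is the *slack* $\sigma=f-\Delta\psi$, and
$$|\Delta\Theta|\le2\sigma.\tag{5}$$

### 5.3. A potential for the routes

Routes have no residues, so we need a substitute for $\Theta$ that depends only on the level. Its changes must be bounded by quantities that (M1) and (M2) match.

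Let $G=0$ on $(-\infty,20]$, let $G$ rise linearly to $q$ on $[20,q-20]$, and let $G(v+q)=G(v)+q$ for $v\ge-20$. Then $G$ is nondecreasing and 2-Lipschitz, and $|G(v)-v^+|\le20$. It is constant within distance 20 of every multiple of $q$. Put
$$\zeta_t^+=\eta_t^+-(\pi_{t+1}-\pi_t),\qquad\zeta_t^-=\eta_t^-+(\pi_{t+1}-\pi_t).$$
Both are nonnegative by (3). Put $\omega_t=(\alpha_t-c_t)^+$ in up periods and $\omega_t=(\beta_t-c_t)^+$ in down periods.

Call a step *integral* if it is an inventory step or orders 0 or 1. Its *charge* $\chi$ depends on the level deviation $v$ at its start:
$$
\chi=\begin{cases}
|\Gamma z_t-\omega_t|&\text{for an ordering step with }\operatorname{dist}(v,q\mathbb Z)>14,\\
0&\text{for any other ordering step},\\
\zeta_t^+G(v)+\zeta_t^-G(-v)&\text{for an inventory step}.
\end{cases}
$$

**Lemma 7.** *There is a function $\Psi\ge0$ of the instant and level such that $|\Psi-\Gamma|v||\le25\Gamma$ and $\Psi\le2\Theta$. Moreover, every integral step, at every residue, satisfies*
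$$\chi\le2\sigma,\qquad|\Delta\Psi|\le42\chi.$$

**Proof.** We first bound the charge. Take an ordering step with $|v|>14$, by symmetry in an up period. Let primes denote values after the step. For $v>14$, Lemma 6 gives
$$
\begin{aligned}
z_t=0:&\quad 2\sigma\ge V(Y)-V'(Y)\ge V(Y)-V(Y-1)-c_t=\alpha-c_t,\\
z_t=1:&\quad 2\sigma\ge c_t+U'(Y+1)-U(Y)\ge c_t+U'(Y+1)-U'(Y)=c_t+\beta.
\end{aligned}
$$
Applying both symmetries gives the same bounds for $v<-14$. Since $0\le\Gamma-\omega_t\le c_t+\beta$, we get $\chi\le2\sigma$.

For an inventory step, Lemma 6 gives $\sigma(Y)-\sigma(Y-1)\ge\zeta^+$ when $u\ge11$, and $\sigma(Y)-\sigma(Y+1)\ge\zeta^-$ when $u\le-11$. As $\sigma\ge0$,
$$\sigma\ge\zeta^+(v-12)^++\zeta^-(-v-12)^+\ge\chi/2.$$

We now construct $\Psi$. At an instant belonging to period $t$, call a period *past* if its ordering step is complete and *future* otherwise. Set
$$A^+=\sum_{i\text{ past, up}}\big(\alpha_t-c_i-\ell(i,t)\big)^++\sum_{i\text{ future, down}}\big(\beta_t-c_i-\ell(t,i)\big)^+.$$
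Define $A^-$ by exchanging past and future. Each sum has at most five nonzero terms, so $0\le A^\pm\le5\Gamma$. Let
$$\Psi=\Gamma\,G(v-A^+/\Gamma)+\Gamma\,G(-v-A^-/\Gamma),$$
with $\Psi=0$ if $\Gamma=0$. The first two claims follow from the properties of $G$ and (4).

In an up ordering step, $\Gamma$ is unchanged, $\Delta v=z_t$, and $\Delta A^+=-\Delta A^-=\omega_t$. In a down step the signs are reversed. Hence $|\Delta\Psi|\le4|\Gamma z_t-\omega_t|$. If $\operatorname{dist}(v,q\mathbb Z)\le14$, both arguments of $G$ stay in constant ranges, so $\Delta\Psi=0$.

In an inventory step, $\Delta\Psi=0$ if $|v|\le20$. By symmetry, assume $v\ge21$, so that $G(v)\ge1$. By (3), the numbers $\eta^+-\Delta\alpha$ and $\eta^++\Delta\beta$ are nonnegative. Their sum is $2\zeta^+$, so $|\Delta\Gamma|\le2\zeta^+$. Each term of the first sum in $A^+$ falls by at most the first number, and each term of the second sum rises by at most the second. At most five terms of each sum change, so $|\Delta A^+|\le10\zeta^+$.

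On the cone $0\le A\le5\Gamma$, the function $\Gamma G(v-A/\Gamma)$ has partial derivatives bounded in absolute value by $G(v)+10$ in $\Gamma$ and by 2 in $A$. Therefore
$$|\Delta\Psi|\le(2G(v)+40)\zeta^+\le42\chi.\qquad\square$$

### 5.4. Analysis of one module

Fix a module. Lift every piece by Lemma 3, and place its paths at the positions $k+r$. Let $\Sigma$ be the cost of the pieces minus the total weighted increase of $\psi$ along the lifts.

**Lemma 8.** *The total slack of the lifts is at most $\Sigma$. The total charge of the routes, excluding their jumps, is at most $2\Sigma$.*

**Proof.** An ordering step contributes its lift slack to $\Sigma$. Its charge depends only on the class and the order. For these steps, both claims follow from Lemma 7 and (M1).

An inventory step of a piece contributes $\nu(H)-L(\Delta\psi)$, where $\nu(\cdot)$ and $L(\cdot)$ denote weighted sums over $\nu$ and over the lift. Lemma 3(iii) gives $\nu(H)\ge L(H)$, which proves the first claim.

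Lemma 3(iii) also applies to $H-\chi/2$. To see this, consider the expression
$$F(k+q+1)-F(k+q)-F(k+1)+F(k).$$
For $F=\chi/2$, it vanishes outside $20-q\le v\le-21$ and is at most $\zeta^++\zeta^-=\eta^++\eta^-$ inside this range. For $F(k)=H_t(k+r)$, it is nonnegative everywhere and at least $\eta^++\eta^-$ inside the range. Consequently,
$$\nu(H)-L(\Delta\psi)\ge\tfrac12\nu(\chi)+L(\sigma-\tfrac12\chi)\ge\tfrac12\nu(\chi).$$

If $h_t$ has no kink in $(-4,4)$, then $\chi=0$. Otherwise every cell lies in $v\ge-4$ or in $v\le4$, so $\chi$ is affine on every cell. By (M2), the values $\nu(\chi)$ sum to the charge of the routes. □

The lifts of successive pieces agree only modulo $q$. To measure the disagreement, write
$$v=\bar v+qw,\qquad -q/2\le\bar v<q/2,$$
with $w$ an integer. Put $\bar k=k-qw$ and $\bar Y=Y-qw$.

**Lemma 9.** *At either end of a span, the weighted sum of $\Gamma|w|$ over the lifts of its pieces is at most $40/q$ times the weighted sum of $\Psi$ over the routes crossing it.*

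**Proof.** For $a=q,2q,\dots$, take the shortest interval containing $[K-a/4,K+a/4]$ whose ends are multiples of $a/16$. Let $S_a(k)=k-K$ on this interval. Extend $S_a$ with period $a$, interpolating linearly over the gaps. Then $|S_a|\le a/2$. Once $a\ge4T$, we have $S_a=v$ on $\{0,\dots,T\}$. On these levels, therefore,
$$qw=(S_q-\bar v)+\sum_{a<4T}(S_{2a}-S_a).\tag{6}$$

The first term is a linear combination of class indicators. Each other term is a linear combination of the hats $\varphi_{a,i}$, with its values at their centers as coefficients. Let $\Xi(k)$ be the right side of (6) with every coefficient replaced by its absolute value.

The first part of $\Xi$ is at most $q$ and vanishes for $|v|\le q/4$. The part for $a$ is at most $3a/2$ and vanishes for $|v|\le3a/16$. Summing a geometric series gives $\Xi\le20|v|$, and $\Xi=0$ for $|v|\le3q/16$. For larger $|v|$, we have $\Psi\ge\Gamma|v|/2$. Thus $\Gamma\Xi\le40\Psi$.

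The function $qw=k-K-\bar v$ is linear in $k$ and the class indicators. So (6) is a linear identity in $\varphi(k)$, and it holds for the vector $\xi$ of each piece. There its left side equals $qL(w)$. Since $\xi\ge0$, its right side is at most $\Xi(\xi)$ in absolute value, where $\Xi$ is read as a linear form.

By Lemma 3(ii), $w$ takes at most two consecutive values on a lift. Hence $qL(|w|)=q|L(w)|\le\Xi(\xi)$. Sum over the pieces and apply (M3). □

For a function $\Phi$ of the instant and position, let $[\Phi]_{\rm anc}$ be its weighted sum over the end anchors minus that over the start anchors. Let $\Theta^*$ be the weighted sum of $\Theta$ over both kinds of anchors.

**Lemma 10.** *If $Q$ is a sufficiently large absolute constant, then for every $\varepsilon\in[0,1/400]$,*
$$[\psi+\varepsilon\Theta]_{\rm anc}\le\operatorname{cost}(J)+\frac{\lambda}{800T}\,\Theta^*.$$

**Proof.** Let $Z$ be the weighted sum, over all routes, of $\Psi$ at the endpoints of their spans and their jump. A route has $O(N)$ such points, each joined to one of its anchors without crossing the jump. Lemmas 7 and 8 give
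$$Z=O(N)\,(\Theta^*+\Sigma).\tag{7}$$

Put $\Lambda=\psi+\varepsilon\Theta$. By (5), $\Delta\Lambda$ never exceeds the cost of a step. Write $\Lambda=\Lambda^{\rm per}+\Lambda^{\rm lev}+\rho$, where
$$\Lambda^{\rm per}(Y)=\Lambda(\bar Y)-\pi\bar k,\qquad\Lambda^{\rm lev}(k)=\pi k+\varepsilon\big(\Psi(k)-\Psi(\bar k)\big).$$
The first part has period $q$, and the second depends only on the level. The remainder $\rho$ vanishes when $w=0$, and is $O(\Gamma)$ otherwise by (4) and Lemma 7.

Let $[\,\cdot\,]_{\rm lift}$, $[\,\cdot\,]_{\rm jump}$, $[\,\cdot\,]_{\rm span}$ and $[\,\cdot\,]_{\rm rjump}$ denote total weighted increases along the lifts, the jumps, the route spans and the route jumps. Flow conservation gives
$$[\Lambda]_{\rm anc}=\big([\Lambda^{\rm per}]_{\rm lift}+[\Lambda^{\rm lev}]_{\rm span}\big)+\big([\Lambda^{\rm per}]_{\rm jump}+[\Lambda^{\rm lev}]_{\rm rjump}\big)+[\rho]_{\rm anc}.\tag{8}$$
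We bound the three terms, using the fact that $\Gamma\le4\Psi/q$ whenever $|v|\ge q/2-1$. This fact immediately gives $[\rho]_{\rm anc}=O(Z/q)$.

*Pieces.* The terms $\pi k$ and $\Psi(\bar k)$ have the same weighted sums over lifts and routes, by (M3). Lemma 9 gives $[\rho]_{\rm lift}=O(Z/q)$. The first term of (8) therefore equals
$$[\Lambda]_{\rm lift}+\varepsilon\big([\Psi]_{\rm span}-[\Psi]_{\rm lift}\big)+O(Z/q).$$
By (5) and Lemma 8, $[\Theta]_{\rm lift}\le2\Sigma$. By Lemmas 7 and 8, both $|[\Psi]_{\rm span}|$ and $|[\Psi]_{\rm lift}|$ are at most $84\Sigma$. So the first term is at most
$$\text{(cost of the pieces)}-(1-170\varepsilon)\Sigma+O(Z/q).$$

*Jumps.* Place each jump so that it starts with $w=0$, and let $\delta$ be its carry. If it also ends with $w=0$, then $\Delta\Lambda^{\rm per}+\pi\delta=\Delta\Lambda$, which is at most its cost.

Otherwise it starts with $|\bar v|\ge q/2-1$, and it ends with both $|v|$ and $|\bar v|$ within 1 of $q/2$. The same identity then holds with error $O(\Gamma)$. By (M4), equal masses of route jumps start in those classes, so these errors total $O(Z/q)$.

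For a route jump, $\Delta\Lambda^{\rm lev}=\pi\delta$ if it starts with $|v|\le q/2-2$. Otherwise the error is $O(\Gamma)$, because $|v|-|\bar v|$ changes by at most 2. These errors also total $O(Z/q)$. The terms $\pi\delta$ cancel by (M4). So the second term of (8) is at most the cost of the jumps plus $O(Z/q)$.

Combining these bounds with (7),
$$[\Lambda]_{\rm anc}\le\operatorname{cost}(J)-\tfrac12\Sigma+O(N/q)\,(\Theta^*+\Sigma).$$
Since $\Sigma\ge0$ and $N/q\le\lambda/(QT)$, the claim follows for large $Q$. □

**Proof of Theorem 1.** Let $\varepsilon(t)=(1-t/T)/400$, and give an anchor at time $t$ the value $F=\psi+\varepsilon(t)\Theta$. Apply Lemma 10 to module $J$ with $\varepsilon=\varepsilon(t_0+\lambda/2)$. Its start anchors have $\varepsilon(t)\ge\varepsilon+\lambda/(800T)$, and its end anchors have $\varepsilon(t)\le\varepsilon-\lambda/(800T)$. As $\Theta\ge0$, we obtain
$$[F]_{\rm anc}\le\operatorname{cost}(J).$$
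Sum over all modules. The intermediate anchors cancel, leaving the value of $F$ at the final anchor minus its value at the initial one. This difference is OPT, which proves (2). Lemma 4 gives the size. □

## 6. Lower bound

We use Yannakakis's theorem [12] in the following form. Suppose a polytope has an exact formulation with $p$ inequalities. Take valid inequalities, each tight somewhere on the polytope, and form the matrix of their slacks at any finite set of its points. Then the positive entries can be covered by $p$ *rectangles*, that is, submatrices with no zero entry.

**Proof of Theorem 2.** Let $C=n$, $d_t=0$ for $t\le n$, and $d_t=1$ for $t>n$. Restrict to the face $e_{t,0}=I_t$ for all $t$, which excludes backlogging and adds no inequalities. Let $A$ be the set of the $mn$ pairs $(t,j)$ with $t\le n$. For $1\le l<n$ and $S\subseteq A$, consider the $(l,S)$ inequality of Barany, Van Roy and Wolsey [1], written for several suppliers:
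$$\sum_{a\in S}l\,y_a+\sum_{a\in A\setminus S}x_a+\sum_{h=1}^{l}(l-h+1)\sum_jy_{n+h,j}\ge l.$$
It clearly holds if $y_a=1$ for some $a\in S$. Otherwise, let $n+h$ be the first of the periods $n+1,\dots,n+l$ with a setup, taking $h=l+1$ if there is none. The second sum is at least $h-1$, so the inequality holds again.

For $a\in A$ and $0\le i<n$, let plan $(a,i)$ have two setups. It orders $i$ units through $a$, and $n-i$ units from supplier 1 in period $n+i+1$. Its slack in inequality $(l,S)$ is
$$(l-i)^+\ \text{ if }a\in S,\qquad(i-l)^+\ \text{ if }a\notin S.$$
Every inequality is tight at $i=l$. Mark the entries with $a\in S$ and $i=l-1$. There are $mn(n-1)2^{mn-1}$ of them, all positive.

Take a rectangle whose plans involve $g$ distinct elements $a$. For each of its plans $(a,i)$ and inequalities $(l,S)$, we have $a\in S$ exactly when $i<l$. Hence it contains at most $2^{mn-g}$ inequalities for each $l$. In a marked entry involving $a$, the number $l-1$ must be the largest $i$ that occurs with $a$, so $a$ determines $l$. The rectangle thus has at most $g\,2^{mn-g}\le2^{mn-1}$ marked entries. At least $mn(n-1)$ rectangles are needed. □

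## 7. Conclusion

With linear holding and backlogging costs and $m$ suppliers per period, the worst-case size of an exact formulation of ELS-CC is $mT^2$ up to logarithmic factors. The instance in Theorem 2 needs neither a binding capacity nor backlogging, so these two features do not raise the exponent. It remains open whether the logarithmic factors can be removed, and whether a small value of $Q$ already makes the formulation exact.
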